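# From Utterances to Opportunities

Claude

*Autonomous unpublished manuscript*

### Identifying meanings and form choice when they vary independently across contexts

## Abstract

An absent expression counts as evidence of restriction when speakers had opportunities to use it and chose something else. Ordinary transcripts do not mark these opportunities, and frequencies do not separate them from form choice. Can a learner recover them from utterances alone?

We study finite inventories of unambiguous forms with positive usage rates. We assume that what speakers talk about varies across contexts independently of how they phrase it. The two sources of variation may have any distributions, including discrete and singular ones.

Our main result characterizes exactly the opportunity laws under which two incompatible groupings of forms into meanings can explain the same utterances. Such a law has either a feature whose mean never varies or a hidden Beta coin, a binomial stage with an independent Beta-distributed bias. This is a counterpart, for categorical data, of the Darmois–Skitovich theorem behind independent component analysis. We deduce that any usage law free of these two exceptions factors uniquely into independent decisions.

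For an open and dense set of opportunity laws, the utterances identify the meaning classes, the opportunity law, and the choice law, provided that some meaning has only one form in use. Given sufficiently long contexts, a learner recovers every opportunity label with an error probability that decreases exponentially in the number of contexts. Under these assumptions, the competition between attested forms on which preemption relies can be learned without observing scenes.

**Keywords:** language acquisition; indirect negative evidence; statistical preemption; identifiability; exchangeability; Dirichlet distribution.

## 1. Introduction

A child who hears *The clown made her laugh* many times, and never *The clown laughed her*, has a reason to doubt the second form. Hearing *She laughed at the clown* gives much less reason, because the speaker was saying something else. Statistical preemption uses this difference to explain how learners limit their generalizations without correction [2, 3], and artificial-language experiments support it [4]. The explanation assumes that the learner knows which utterances compete to express one meaning. Where can that knowledge come from?

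Zhao [1] makes the difficulty precise. A permitted form occurs with probability $qr$, where $q$ is the probability of a communicative opportunity and $r$ is the probability of choosing the form. At constant rates, occurrence counts identify only this product, and Zhao separates the factors by recording scenes. The same issue arises for language models, where recent experiments disagree about whether text alone produces verb-specific preemption [5, 6]. It is an instance of the wider debate about what form reveals about meaning [7, 8, 9].

Zhao also shows that usage varies among persistent contexts, and that persistence weakens the evidence in repeated omissions. We show that this variation can supply the missing opportunity labels. Suppose that topics and preferences of phrasing vary independently. The true grouping of forms then has an observable property: its class totals are independent of its within-class proportions. The question is whether a wrong grouping can have the same property.

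Versions of this property are known as neutrality [10] and parameter independence. Geiger and Heckerman [11] showed that it characterizes the Dirichlet distribution when imposed on both the rows and the columns of a table, assuming a positive density and mutual independence of the within-class proportions. Later work removed the density assumption and treated other pairs of partitions, while retaining mutual independence [12, 13]. Rusakov and Geiger [14] dropped mutual independence for priors with densities on tables. Neither setting covers a speaker whose single preference for formality governs the phrasing of many meanings. Causal de Finetti theory [15, 16] uses the same independence to order causal variables that are already given. Here the variable itself, the meaning of an utterance, must be found.

We treat arbitrary partitions and arbitrary laws of positive rates. We give a necessary and sufficient condition on the opportunity law for incompatible analyses to be impossible. From it we derive a unique factorization theorem and an identification theorem for meanings. The Beta distribution plays the exceptional role that the Gaussian plays in independent component analysis [17]. We then describe a learner and apply the results to the two environments that occurrence counts cannot distinguish in [1]. Complete proofs are in the Supplement.

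## 2. Theory

### 2.1 Meanings, opportunities, and choices

Let $F$ be a finite set of forms in use, such as word–construction combinations. Each context draws a **usage vector** $\theta$, a probability vector on $F$ with positive entries. Its utterances $X_1,X_2,\dots$ are independent draws from $\theta$. Prohibited forms lie outside $F$. Probabilities of utterance sequences are the moments of $\theta$, so the law of the utterances and the law of $\theta$ determine each other. We write $\theta(h)=\sum_f\theta(f)h(f)$.

For a partition $P$ of $F$, let $P(f)$ be the block containing $f$, and define

$$q^P=\big(\theta(B)\big)_{B\in P},\qquad r^P=\big(\theta(f\mid P(f))\big)_{f\in F}.$$

We say that $P$ **separates** $\theta$ if $q^P$ and $r^P$ are independent.

A **language** is a usage law together with a separating partition $P$, whose blocks are its **meanings**. Its **opportunity law** is the law of $q=q^P$, and its **choice law** is the law of $r=r^P$. Thus

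$$\theta(f)=q(P(f))\,r(f),\qquad q\text{ independent of }r.\tag{1}$$

Opportunities for different meanings may be dependent in any way, and so may choices for different meanings. The learner hears the utterances and is told neither $P$ nor the number of meanings.

### 2.2 Paraphrases make the same predictions about later meanings

Separation can be read directly from predictions. Write $P\vee Q$ for the finest common coarsening of two partitions and $P\wedge Q$ for their coarsest common refinement.

**Proposition 1 (paraphrase criterion).** *A partition $P$ separates $\theta$ if and only if, for every $n$ and $B\in P$, the probability $\Pr(X_{n+1}\in B\mid X_1,\dots,X_n)$ depends only on $P(X_1),\dots,P(X_n)$. If $P$ and $Q$ separate $\theta$, so does $P\vee Q$.*

The first statement is the causal de Finetti criterion [15], expressed for partitions (Supplement S1). Two paraphrases may predict very different wording, because they signal different styles. They must agree about which meanings come next.

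### 2.3 Two kinds of opportunity law admit incompatible analyses

Several partitions can separate without conflict. One may refine another, as meanings refine topics. Two may also describe decisions made independently of each other, such as a message and a politeness marker. We call $P$ and $Q$ **compatible** if, almost surely,

$$\theta(B\cap B'\mid D)=\theta(B\mid D)\,\theta(B'\mid D)\tag{2}$$

whenever $B\in P$ and $B'\in Q$ lie in the same block $D\in P\vee Q$. This covers both situations. An incompatible partition offers a different account of which forms compete.

Two properties of a random positive probability vector $q$ on a finite set $M$ make such an account possible.

First, $q$ has a **constant feature** if $q(h)$ is almost surely constant for some nonconstant $h:M\to\mathbb R$.

Second, $q$ has a **Beta coin** if a draw from it can be made in three stages:

1. Draw a block $D$ of some partition $J$ of $M$.
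2. Toss a coin of bias $x$ a fixed number $N_D$ of times.
3. Draw an element of $D$ that records the number of heads.

Formally, there are integers $N_D\ge0$, not all zero, and a function $\ell$ mapping each $D\in J$ onto $\{0,\dots,N_D\}$, such that

$$q(\ell=j\mid D)=\binom{N_D}{j}x^j(1-x)^{N_D-j},\qquad x\sim\operatorname{Beta}(\alpha,\beta).\tag{3}$$

We require the three objects $(q(D))_D$, $x$, and $(q(\cdot\mid D,\ell=j))_{D,j}$ to be mutually independent. A Dirichlet vector has a Beta coin with a single toss. The definition also includes singular laws, such as $(x^2,\,2x(1-x),\,(1-x)^2)$.

**Proposition 2 (rigidity).** *For any law of a positive probability vector $q$ on a finite set, the following are equivalent.*

*(a) The vector $q$ has no constant feature and no Beta coin.*

*(b) In every language with this opportunity law, every separating partition is compatible with the meaning partition.*

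*In a language whose choice probabilities are bounded away from zero, the absence of a constant feature in $q$ is enough for every separating partition to be compatible with the meaning partition.*

The proof that (a) implies (b) has three parts (Supplements S2–S4).

- We reweight the contexts so that they concentrate near one usage vector at which (2) fails. A spectral gap then forces the posterior mean of some feature to be exactly linear in the counts.
- Linearity gives a continuous symmetry of the usage law. This yields a space of features that is closed under taking conditional cumulant generating functions.
- Multiplicities of the complex zeros of the generating functions give integer-valued features in that space. One of smallest range must be binomial, and the symmetry makes its bias Beta.

For the converse, we construct an incompatible analysis from each exception (Supplement S5).

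### 2.4 Usage factors uniquely into independent decisions

Production may involve more than two stages. A **factorization** of $\theta$ is a strictly refining chain of partitions $P_0,\dots,P_m$, running from $\{F\}$ to the singletons, whose stage tables

$$\big(\theta(P_i(f)\mid P_{i-1}(f))\big)_{f\in F},\qquad i=1,\dots,m,$$

are mutually independent. It is **complete** if no partition can be inserted to give a longer factorization.

**Proposition 3 (unique factorization).** *Suppose that the usage vector $\theta$ has no constant feature and no Beta coin. Then there is a finite partially ordered family of mutually independent random tables $(\xi_a)$, with*

$$\theta(f)=\prod_a\xi_a(f),\tag{4}$$

*that has two properties.*

*(a) The complete factorizations of $\theta$ are exactly the listings of these tables that respect the partial order.*

*(b) The separating partitions correspond one-to-one to the downward-closed index sets $I$, through $\theta(P(f))=\prod_{a\in I}\xi_a(f)$.*

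The utterances therefore determine the elementary decisions, their laws, and which must precede which. Two analyses into opportunity and choice can differ only in where they draw a boundary through this one structure (Supplement S6).

### 2.5 A restricted meaning anchors the analysis

Call $q$ **indecomposable** if the only partitions of the meanings that separate it are the one-block partition and the singletons. Call it **Beta-binomial** if, after relabeling the meanings, it is the $\operatorname{Binomial}(N,x)$ probability vector with $x$ Beta distributed. Call a nonempty proper subset $A\subset F$ **meaning-blind** if, almost surely, $\theta(A\mid B)$ is the same for all meanings $B$.

**Proposition 4 (identification without scenes).** *Consider a language with at least two meanings such that*

*(i) $q$ is indecomposable and has no constant feature;*

*(ii) $q$ is not Beta-binomial, or the choice probabilities are bounded away from zero;*

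*(iii) no set of forms is meaning-blind.*

*Then every separating partition with at least two blocks refines the meaning partition. Any language that generates the same utterance law, and has at least two meanings and an indecomposable opportunity law, has the same meanings and the same joint law of $(q,r)$.*

*Conditions (i) and (ii) hold on a weakly open and dense set of opportunity laws, whatever the choice law. Condition (iii) holds whenever some meaning has exactly one form.*

The last statement gives restrictions a role in learning. Suppose that every verb alternated between two constructions with the same probabilities. Grouping by construction would then be statistically as good as grouping by verb. A single verb confined to one construction removes this symmetry (Supplement S6).

## 3. Methods

### 3.1 A learner that tests paraphrases

The learner receives $C$ independent contexts with $n\ge2$ utterances each. For a partition $Q$, define the defect

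$$d_n(Q)=\max_{1\le j<n}\sum_{x\in F^j}\Pr(X_{1:j}=x)\sum_{B\in Q}\Big|\Pr(X_{j+1}\in B\mid X_{1:j}=x)-\Pr\big(X_{j+1}\in B\mid Q(X_{1:j})=Q(x)\big)\Big|.\tag{5}$$

The learner evaluates (5) with empirical frequencies and retains the partitions whose defect is at most a threshold $\varepsilon$. Among retained partitions with at least two blocks, it returns one with the fewest blocks.

### 3.2 Scoring an omission with recovered opportunities

Suppose that structural generalization proposes an unattested target as a paraphrase of one attested form. Let $B$ be the meaning class of that form. Every utterance in $B$ was an opportunity for the target. Let $o_c$ count these utterances in context $c$.

Under permission, let the target replace each such utterance with probability $\rho_c$, where $(\rho_c)$ is independent of the usage vectors. For a transcript without the target, the likelihood ratio of permission to prohibition is

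$$L=\mathbb E\prod_c(1-\rho_c)^{o_c}.\tag{6}$$

This is the omission likelihood of [1] with opportunities in place of occasions. A learner that has recovered the meaning partition computes exactly the value that scene labels would give.

## 4. Results

### 4.1 Finitely many contexts recover every opportunity label

**Proposition 5 (learning).** *For every language and all sufficiently large $n$, there is $\delta>0$ such that $d_n(Q)\ge\delta$ for every nonseparating $Q$. If $0<\varepsilon\le\delta/2$, the learner retains exactly the separating partitions with probability at least*

$$1-2^{|F|^n}\exp(-C\varepsilon^2/32).\tag{7}$$

*Under the conditions of Proposition 4, it then returns the meaning partition. If the actual law of a context is only within $\ell^1$ distance $\varepsilon/8$ of the language's, the same holds with $128$ in place of $32$.*

*No single context length suffices for all languages satisfying the conditions of Proposition 4, even with four forms.*

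Taking $\varepsilon=C^{-1/4}$ makes the error probabilities summable, so at any sufficient context length the learner is eventually correct without knowing $\delta$ (Supplement S7).

Context boundaries need not be marked for identification. In the renewal model of [1], rates are redrawn at each step with an unknown probability in $(0,1)$. The law of the unsegmented stream still determines any nonconstant usage law (Supplement S7).

### 4.2 Equal frequencies can conceal distinguishable competitions

Zhao [1] contrasts $(q,r)=(0.35,0.60)$ with $(0.70,0.30)$. We embed both in languages whose four forms have identical overall frequencies $(0.21,0.14,0.49,0.16)$.

- **Language A** has meanings $\{1,2\}$ and $\{3,4\}$. The first has opportunity rate $\operatorname{Beta}(1.4,2.6)$. Forms 1 and 3 have fixed choice rates $0.60$ and $49/65$.
- **Language B** has meanings $\{1,3\}$ and $\{2,4\}$. The first has opportunity rate $\operatorname{Beta}(2.8,1.2)$. Forms 1 and 2 have fixed choice rates $0.30$ and $7/15$.

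Beta updating gives the following probabilities for the second utterance in a context.

| Language | Second utterance in | After 1 | After 2 | After 3 | After 4 |
|---|---|---|---|---|---|
| A | $\{1,2\}$ | 0.480 | 0.480 | 0.280 | 0.280 |
| A | $\{1,3\}$ | 0.680 | 0.680 | 0.711 | 0.711 |
| B | $\{1,2\}$ | 0.340 | 0.373 | 0.340 | 0.373 |
| B | $\{1,3\}$ | 0.760 | 0.560 | 0.760 | 0.560 |

In each language, the true grouping passes the paraphrase criterion and the other fails it. Both languages satisfy the conditions of Proposition 4.

### 4.3 A three-form Beta model is ambiguous only at matched parameters

Consider two competing forms and a third form with another meaning, so that $\theta=(qr,\,q(1-r),\,1-q)$. Let $q\sim\operatorname{Beta}(a,b)$ and $r\sim\operatorname{Beta}(c,d)$ be independent. Forms 1 and 3 can be grouped together only if they predict form 2 equally:

$$\frac{a+1}{a+b+1}\cdot\frac{d}{c+d+1}=\frac{a}{a+b+1}\cdot\frac{d}{c+d}.$$

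This holds exactly when $a=c+d$. Grouping forms 2 and 3 requires the same equality. When it holds, $\theta$ is $\operatorname{Dirichlet}(c,d,b)$ and every partition separates. Otherwise the true grouping is the only one with two meanings.

## 5. Discussion

### 5.1 Persistence has a second role in learning from absence

The context-refinement inequality of [1] favors spreading observations over many contexts. With one utterance per context, however, every partition fits the data. Repetition within contexts is what reveals the competitors, so a learner without scenes needs both diversity and persistence.

This suggests an experiment. Two groups could hear the same utterances with the same frequencies and no scenes, arranged into conversations as in Languages A and B. Learners who use the paraphrase criterion should infer different competitors and restrict a new form differently.

The results also bear on model choice. A Dirichlet distribution of usage across contexts makes every partition separating. A model that adopts it for convenience has excluded this source of evidence about meaning.

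### 5.2 Scope of the assumptions

The utterances identify which forms share a meaning. They do not identify what the forms refer to, and an unattested target must still be linked to one attested paraphrase. Ambiguous forms, infinite inventories, and substantial dependence between topic and style are outside our results. The learner searches over all partitions, so Proposition 5 concerns available information. It establishes neither efficient computation nor what children and language models do.

Positivity cannot simply be dropped. Place masses $x$ and $1-x$ in the two rows of a $2\times2$ table, on a diagonal chosen by an independent fair coin. For every law of $x$ symmetric about $1/2$, rows and columns both separate and are incompatible.

## 6. Conclusion

For finite inventories of unambiguous forms with positive rates, independent variation in opportunity and choice strongly constrains how utterances can be analyzed. Constant features and Beta coins are the only sources of incompatible analyses. Usage laws without them have one complete factorization, up to the order of its stages. For generic opportunity laws, one meaning with a single form is enough to identify all the meaning classes. A learner can then use what was said to determine when a missing expression could have been said.

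---

# Supplement

Section S1 proves the paraphrase criterion. Sections S2–S5 prove rigidity, S6 derives factorization and identification, and S7 analyzes the learner.

We write $\theta^k=\prod_f\theta(f)^{k(f)}$ and $|k|=\sum_fk(f)$. Supports are taken relative to the open simplex. The $P$-labels of a sequence are $P(X_1),\dots,P(X_n)$.

## S1. Why separation is visible in predictions

**Proof of Proposition 1.** The likelihood of a sequence is a function of $q^P$ and the labels, multiplied by a function of $r^P$. If $q^P$ and $r^P$ are independent, the posterior of $q^P$ therefore depends only on the labels.

Conversely, suppose that the one-step predictions depend only on labels. By the chain rule, so does the conditional law of the entire future label sequence. Its limiting frequency is $q^P$. Hence $q^P$ and $X_{1:n}$ are conditionally independent given the labels.

Given $q^P$ and the labels, a sequence $x$ consistent with those labels has probability $\mathbb E[\prod_i r^P(x_i)\mid q^P]$. Since $q^P$ is positive, all these conditional moments are almost surely constant. Moments determine the law of a bounded vector, so $r^P$ is independent of $q^P$.

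Finally, suppose that $P$ and $Q$ separate, and let $D\in P\vee Q$. The prediction of $D$ is unchanged when one earlier utterance moves within its $P$-block or within its $Q$-block. Such moves connect each block of $P\vee Q$, so this partition satisfies the criterion. $\square$

## S2. Incompatibility forces a linear posterior mean

Throughout S2–S4, suppose that $P$ and $Q$ separate and are incompatible, and that $q^P$ has no constant feature. We show that $q^P$ has a Beta coin and that the choice probabilities are not bounded away from zero.

The argument in this section draws on the tensorization of maximal correlation [18] and on polynomial eigenfunctions of Gibbs samplers [19].

### S2.1 Reduction to connected partitions

Let $J=P\vee Q$. Define

$$\Omega=\prod_{D\in J}D,\qquad \eta=\bigotimes_{D\in J}\theta(\cdot\mid D).$$

Apply $P$ coordinatewise to obtain a partition of $\Omega$, again called $P$. Its block probabilities are functions of the original $q^P$, and its within-block probabilities are functions of the original $r^P$. It therefore separates $\eta$. The same holds for $Q$.

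On $\Omega$, the partition $P\vee Q$ has one block, because coordinates can be changed one at a time. Let $\mathcal A$ and $\mathcal B$ be the spaces of real functions constant on $P$-blocks and on $Q$-blocks. Then $\mathcal A\cap\mathcal B$ consists of the constants. Let $S$ be the support of $\eta$. All its members are product measures.

Write $\Pi_P^\eta$ for conditional expectation given the $P$-block under $\eta$. It depends only on the within-block probabilities. On $\mathcal A$, put

$$W_\eta=\Pi_P^\eta\Pi_Q^\eta.$$

This is an irreducible stochastic matrix on the $P$-blocks with positive diagonal. It is self-adjoint and positive semidefinite in $L^2(\eta)$, since $\langle u,W_\eta v\rangle=\langle\Pi_Q^\eta u,\Pi_Q^\eta v\rangle$.

Choose a support point of $\theta$ at which (2) fails, and let $\eta^*\in S$ be its image. The matrix $W_{\eta^*}$ is a tensor product over $D\in J$. A factor vanishes on centered functions exactly when (2) holds in its block. Hence the largest eigenvalue $s$ of $W_{\eta^*}$ on $\mathcal A/\mathbb R$ satisfies $0<s<1$. It is attained by a function of a single coordinate $D^*$.

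### S2.2 Concentrating the law

For $k\in[0,\infty)^\Omega$, reweight the law of $\eta$ by $\eta^k$ and normalize. This preserves the support. It also preserves separation, because a monomial is a function of the block probabilities multiplied by a function of the within-block probabilities.

Take $k=L\eta^*$. The function $\eta\mapsto\eta^{\eta^*}$ is continuous on the closed simplex and has its unique maximum at $\eta^*\in S$. The reweighted law therefore converges to the point mass at $\eta^*$ as $L\to\infty$.

Give $\mathcal A/\mathbb R$ the norm $\max u-\min u$. Every stochastic matrix has operator norm at most one. Fix $\rho\in(s^2,s)$, and use the spectral radius formula to choose $t$ with $\|W_{\eta^*}^t\|^2<\rho^t$.

Let $W_1,\dots,W_t$ be independent copies of $\Pi_P^\eta\Pi_Q^{\eta'}$, where $\eta$ and $\eta'$ are independent draws from the reweighted law. For large $L$,

$$\mathbb E\|W_1\cdots W_t\|^2<\rho^t.\tag{S1}$$

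Under this law, set $p=\mathbb E\eta$, $\bar\Pi_P=\mathbb E\Pi_P^\eta$, and $\bar\Pi_Q=\mathbb E\Pi_Q^\eta$. Separation gives $\bar\Pi_P=\Pi_P^p$ and $\bar\Pi_Q=\Pi_Q^p$. Thus $T=\bar\Pi_P\bar\Pi_Q=\mathbb EW_1$ is self-adjoint on $\mathcal A\subset L^2(p)$.

The operator $T$ preserves functions of coordinate $D^*$ and tends to $W_{\eta^*}$. For large $L$, it therefore has an eigenvector $h_0\in\mathcal A$ depending only on that coordinate, with eigenvalue $s'\in(\rho,1)$. All eigenvectors for $s'$ have $p$-mean zero.

Fix such an $L$. Until the end of S4, $\mathbb P$ and $\mathbb E$ refer to this reweighted law, and $X_1,X_2,\dots$ are draws from $\eta$.

### S2.3 Large eigenvalues belong to additive functions

By separation, conditional expectation given the $P$-labels of $X_{1:n}$ is the operator $\mathbb E[(\Pi_P^\eta)^{\otimes n}]$. Conditioning first on the $Q$-labels and then on the $P$-labels acts on $\mathcal A^{\otimes n}$ as

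$$T_n=\mathbb E[W_1^{\otimes n}].$$

Let $\mathcal F_j\subset\mathcal A^{\otimes n}$ be spanned by the functions of at most $j$ utterances. These spaces are invariant under $T_n$. The quotient $\mathcal F_j/\mathcal F_{j-1}$ is a direct sum of copies of $(\mathcal A/\mathbb R)^{\otimes j}$. On each copy, $T_n^t$ acts as $\mathbb E[(W_1\cdots W_t)^{\otimes j}]$.

For $j\ge2$, the norm of this operator with respect to the projective tensor norm is at most

$$\mathbb E\|W_1\cdots W_t\|^j\le\mathbb E\|W_1\cdots W_t\|^2<\rho^t.$$

All eigenvalues of $T_n$ on $\mathcal A^{\otimes n}/\mathcal F_1$ consequently have modulus below $\rho$. Every eigenfunction with eigenvalue $s'$ lies in $\mathcal F_1$, for every $n$.

### S2.4 The posterior mean is such an eigenfunction

Define $G_ng=\mathbb E[\eta(g)\mid X_{1:n}]$. Given the $P$-labels, the within-block probabilities retain their prior law and remain independent of the block probabilities. Together with Proposition 1, this gives

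$$\mathbb E[G_ng\mid P\text{-labels}]=\mathbb E[\eta(\bar\Pi_Pg)\mid P\text{-labels}]=G_n\bar\Pi_Pg.\tag{S2}$$

The same identity holds for $Q$. In particular, $K=G_1$ commutes with $\bar\Pi_P$ and $\bar\Pi_Q$.

We have $\langle Kg,g'\rangle_p=\mathbb E[\eta(g)\eta(g')]$. Thus $K$ is self-adjoint. Its eigenvalues on centered functions lie in $[0,1)$, because $\eta(g)^2<\eta(g^2)$ for nonconstant $g$.

If $Kh_0=0$, then $\eta(h_0)=0$ almost surely. This says that $\theta(h_0\mathbf 1_{D^*})=0$, which gives a constant feature of the original $q^P$. Hence $K$ is nonzero on the $s'$-eigenspace of $T$. Choose a nonzero $h$ in that eigenspace with $Kh=\lambda h$ and $0<\lambda<1$.

By (S2), $T_nG_nh=s'G_nh$. The function $G_nh$ is symmetric and centered, so S2.3 gives $G_nh=\sum_i a_n(X_i)$ for some centered $a_n$. Conditioning on $X_1$ yields

$$\lambda h=\big(I+(n-1)K\big)a_n.$$

The operator on the right is invertible. With $\kappa=1/\lambda-1>0$, we obtain

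$$G_nh=\frac{h(X_1)+\dots+h(X_n)}{\kappa+n}\qquad\text{for every }n.\tag{S3}$$

## S3. Linear posterior means generate symmetries

Linear posterior means characterize conjugate priors in exponential families [20]. We need a version for a single feature under an arbitrary law.

For $j\in\mathbb N^\Omega$, let $\mathbb P_j$ be $\mathbb P$ reweighted by $\eta^j$, with expectation $\mathbb E_j$ and mean $p_j$. Define

$$\tau_g\eta=\frac{e^g\eta}{\eta(e^g)},\qquad \nu(d\eta)=\eta^{-\kappa p}\,\mathbb P(d\eta).$$

The measure $\nu$ is locally finite on the open simplex and has support $S$.

**Lemma.** *For $g:\Omega\to\mathbb R$, the following are equivalent.*

*(i) $\mathbb E_j\eta(g)=(\kappa p(g)+j\cdot g)/(\kappa+|j|)$ for every $j\in\mathbb N^\Omega$.*

*(ii) The measure $\nu$ is invariant under $\tau_{zg}$ for every real $z$.*

*(iii) For some real $c$, the image of $\nu$ under $\tau_{zg}$ is $e^{cz}\nu$ for every real $z$.*

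**Proof.** Adding a constant to $g$ changes none of the statements, so assume $p(g)=0$. Let $\mathcal D\varphi=\frac{d}{dz}\varphi\circ\tau_{zg}\big|_{z=0}$. For any real exponent vector $k$,

$$\mathcal D\eta^k=\big(k\cdot g-|k|\eta(g)\big)\eta^k.$$

Statement (i) therefore says that $\mathbb E[\mathcal D\varphi-\kappa\eta(g)\varphi]=0$ for every polynomial $\varphi$. Polynomial approximation in $C^1$ extends this to smooth functions on the closed simplex.

Take $\varphi=\eta^{-\kappa p}\psi$, with $\psi$ smooth and compactly supported in the open simplex. Then $\int\mathcal D\psi\,d\nu=0$. Applying this to $\psi\circ\tau_{zg}$ shows that $\int\psi\circ\tau_{zg}\,d\nu$ is constant in $z$. This proves (ii), which implies (iii).

Under (iii), integrating $\eta^{\kappa p+j}$ gives

$$e^{z\,j\cdot g}\,\mathbb E\big[\eta^j\,\eta(e^{zg})^{-\kappa-|j|}\big]=e^{cz}\,\mathbb E\eta^j.$$

Differentiation at zero yields $j\cdot g-(\kappa+|j|)\mathbb E_j\eta(g)=c$. Taking $j=0$ shows that $c=0$, and (i) follows. $\square$

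Let $\mathcal U$ be the linear space of functions satisfying the lemma. It contains the constants and, by (S3), the function $h$. By (ii),

$$\tau_gS=S\qquad(g\in\mathcal U).\tag{S4}$$

Replacing $(\mathbb P,\kappa)$ by $(\mathbb P_j,\kappa+|j|)$ leaves $\mathcal U$ unchanged. Indeed, it multiplies $\nu$ by a constant and by $\eta^b$, where $b=\kappa p+j-(\kappa+|j|)p_j$. Since $|b|=0$, we have $\eta^b\circ\tau_{zg}=e^{z\,b\cdot g}\eta^b$, so condition (iii) is unaffected.

Condition (i) expresses $G_ng$ as an affine function of $\sum_ig(X_i)$. Conditioning on the labels and using (S2) shows that $\bar\Pi_P\mathcal U\subset\mathcal U$. The same argument under $\mathbb P_j$ gives

$$\mathbb E[\eta^j\,\Pi_P^\eta g]\in\mathcal U\qquad(g\in\mathcal U,\ j\in\mathbb N^\Omega).$$

Apply any linear functional that vanishes on $\mathcal U$ to $\Pi_P^\eta g$. The result is a bounded continuous function of $\eta$ that is orthogonal to all polynomials, so it vanishes on $S$. Treating $Q$ in the same way, we conclude that

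$$\Pi_P^\eta\,\mathcal U\subset\mathcal U,\qquad\Pi_Q^\eta\,\mathcal U\subset\mathcal U\qquad(\eta\in S).\tag{S5}$$

This already proves the last assertion of Proposition 2. The function $g=\bar\Pi_Qh\in\mathcal U\cap\mathcal B$ is nonconstant, so it varies within some $P$-block. Along the curve $\tau_{zg}\eta^*\in S$, a within-block probability tends to zero as $z\to\infty$. That probability is a product of $|J|$ original choice probabilities. Those probabilities are therefore not bounded away from zero.

## S4. Why the symmetry contains a Beta coin

The structure in (S4) and (S5) is related to exponential families with exponential-family margins [21] and to affine processes on compact spaces, where integer-valued counters also arise [22]. The following argument uses neither classification.

### S4.1 A space of features closed under cumulants

Define

$$\mathcal E=\operatorname{span}\{\Pi_P^\eta g:\eta\in S,\ g\in\mathcal U\cap\mathcal B\}\subset\mathcal U\cap\mathcal A.$$

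This space contains the constants and $h=\bar\Pi_P\bar\Pi_Qh/s'$. It has two further properties.

**Closure.** *If $u\in\mathcal E$, $\eta\in S$, and $t\ge1$, then $\log(W_\eta^te^u)\in\mathcal E$.*

By (S4) and (S5),

$$g:=\log(\Pi_Q^\eta e^u)=\int_0^1\Pi_Q^{\tau_{zu}\eta}u\,dz\in\mathcal U\cap\mathcal B.$$

It follows that

$$\log(W_\eta e^u)=\log(\Pi_P^\eta e^g)=\int_0^1\Pi_P^{\tau_{zg}\eta}g\,dz\in\mathcal E.$$

Iteration proves the claim.

**Dependence.** *If $u\in\mathcal E$ is nonconstant and $\eta\in S$, there is $\eta'\in S$ with the same $P$-block probabilities such that $W_{\eta'}^tu$ is nonconstant for every $t$.*

Since $\operatorname{Var}_\eta(u)>0$, some generator $\Pi_P^{\eta''}g$ of $\mathcal E$ has nonzero covariance with $u$ under $\eta$. Form $\eta'$ from the block probabilities of $\eta$ and the within-block probabilities of $\eta''$. By separation, $S$ is a product set in these coordinates, so $\eta'\in S$.

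Now $\operatorname{Cov}_{\eta'}(u,g)\ne0$ with $g\in\mathcal B$. After centering $u$, we obtain $\langle u,W_{\eta'}u\rangle=\|\Pi_Q^{\eta'}u\|^2>0$. Self-adjointness implies that every $W_{\eta'}^tu$ is nonzero. It is also centered, and hence nonconstant.

### S4.2 Zeros supply integer-valued features

For $u\in\mathcal E$, $\eta\in S$, and $t\ge1$, consider the entire functions

$$\varphi_B(z)=(W_\eta^te^{zu})(B),\qquad B\in P.$$

Suppose that the real vector $(c_B)$ annihilates $\mathcal E$. Closure gives $\sum_Bc_B\log\varphi_B(z)=0$ for real $z$. Thus the meromorphic function $\sum_Bc_B\varphi_B'/\varphi_B$ vanishes identically. Taking residues shows that

$$\big(\text{multiplicity of }\zeta\text{ as a zero of }\varphi_B\big)_{B\in P}\in\mathcal E\qquad(\zeta\in\mathbb C).\tag{S6}$$

If $u$ takes nonnegative integer values, the same argument applies to the polynomials $y\mapsto(W_\eta^ty^u)(B)$, including at the root $y=0$.

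We claim that $\mathcal E$ contains a nonconstant integer-valued function. Take $u=h$. Use Dependence to choose $\eta$ with every $W_\eta^th$ nonconstant, and choose $t$ so that all entries of $W_\eta^t$ are positive.

Suppose that every vector in (S6) were constant. The functions $\varphi_B$ would have the same zeros with the same multiplicities. They have order at most one and equal one at the origin. Hadamard's factorization theorem would give $\varphi_B(z)/\varphi_{B'}(z)=e^{cz}$.

Both functions are combinations of the same real exponentials with positive coefficients. Their ratio on the real line is positive and bounded above and away from zero, which forces $c=0$. Then $(W_\eta^th)(B)=\varphi_B'(0)$ would be constant, a contradiction.

### S4.3 A feature of smallest range is binomial

Among the nonconstant integer-valued members of $\mathcal E$, choose $\ell$ with the smallest range $N=\max\ell-\min\ell$. Shift it so that $\min\ell=0$.

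Fix $\eta\in S$, and take $\eta'$ from Dependence with $u=\ell$. For each $t\ge1$, the probability generating functions

$$\pi_B(y)=(W_{\eta'}^ty^\ell)(B)$$

have degree at most $N$, satisfy $\pi_B(1)=1$, and are not all equal. Some root $\zeta$ therefore has a nonconstant vector of multiplicities.

That vector belongs to $\mathcal E$ and has entries in $\{0,\dots,N\}$. By minimality, its range is $N$. Some block $B$ thus has

$$\pi_B(y)=\left(\frac{y-\zeta}{1-\zeta}\right)^N=(1-a+ay)^N,\qquad a=\frac{\pi_B'(1)}{N}\in[0,1].$$

For every $t$, some row of $W_{\eta'}^t$ therefore gives $\ell$ a binomial law with $N$ trials. As $t\to\infty$, all rows converge to the block probabilities of $\eta'$, which are those of $\eta$. Binomial laws with $N$ trials form a closed set. Hence, under every $\eta\in S$,

$$\ell\sim\operatorname{Binomial}(N,x(\eta)).\tag{S7}$$

Positivity of $\eta$ gives $0<x(\eta)<1$.

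### S4.4 The bias is Beta and independent of the other stages

By (S7), a point of $S$ is described by $x$ and $w=(\eta(\cdot\mid\ell=j))_j$. The map $\tau_{z\ell}$ adds $z$ to $\operatorname{logit}x$ and fixes $w$. Since $\ell\in\mathcal U$, the measure $\nu$ is invariant under these translations. Uniqueness of Lebesgue measure gives

$$\nu=\frac{dx}{x(1-x)}\otimes\nu_0(dw).$$

The original law of $\eta$, before reweighting, is proportional to $\eta^{\kappa p-L\eta^*}\nu$. By (S7), this monomial equals $x^\alpha(1-x)^\beta$ times a function of $w$, for some real $\alpha$ and $\beta$. Under the original law, $x$ is therefore independent of $w$ and has density proportional to $x^{\alpha-1}(1-x)^{\beta-1}$. Integrability forces $\alpha,\beta>0$.

It remains to return from $\Omega$ to $F$. Both $\eta^*$ and $\tau_\ell\eta^*$ are product measures, so $\ell=\sum_D\ell_D$, where $\ell_D$ depends only on coordinate $D$. Normalize each $\ell_D$ to have minimum zero. Fixing the other coordinates at minimizers shows that $\ell_D$ is integer-valued and constant on meanings.

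The generating functions of the $\ell_D$ under $\theta(\cdot\mid D)$ multiply to $(1-x+xy)^N$. Each $\ell_D$ is consequently $\operatorname{Binomial}(N_D,x)$, with $N_D=\max\ell_D$ and $\sum_DN_D=N\ge1$.

Further conditioning shows that $w$ determines every $\theta(\cdot\mid D,\ell_D=j)$. Finally, $(x,w)$ is a function of $r^J$, which is independent of $q^J$ by Proposition 1. The three stages in (3) are thus mutually independent, and $q^P$ has a Beta coin. This proves that (a) implies (b) in Proposition 2. $\square$

## S5. Each exception produces an incompatible analysis

**Constant feature.** Suppose that $q(h)$ is constant and $h$ is not. After an affine change, assume $0<h<1$. Give each meaning $m$ two forms, $(m,1)$ and $(m,0)$, with fixed choice probabilities $h(m)$ and $1-h(m)$.

Group the forms by their second coordinate. This partition has constant block probabilities, so it separates. Its common coarsening with the meaning partition has one block, and (2) fails because $h$ is nonconstant.

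**Beta coin.** Suppose that (3) holds. Give a meaning $m\in D$ the forms $(m,i,j)$ with $0\le i\le\ell(m)$ and $0\le j\le N_D-\ell(m)$. Draw

$$y_1\sim\operatorname{Beta}(\alpha/2,\alpha/2),\qquad y_0\sim\operatorname{Beta}(\beta/2,\beta/2)$$

independently of each other and of $q$. Given $m$, choose $i\sim\operatorname{Binomial}(\ell(m),y_1)$ and $j\sim\operatorname{Binomial}(N_D-\ell(m),y_0)$ independently. This defines a language with the prescribed opportunity law.

Given $D$, the counts $(i,\ \ell-i,\ j,\ N_D-\ell-j)$ are multinomial with cell probabilities

$$\begin{pmatrix}xy_1&x(1-y_1)\\(1-x)y_0&(1-x)(1-y_0)\end{pmatrix}\sim\operatorname{Dirichlet}\left(\tfrac\alpha2,\tfrac\alpha2,\tfrac\beta2,\tfrac\beta2\right).$$

The first column sum $x'$ of this table is independent of the within-column proportions.

Let $Q$ group forms by $(D,i+j)$. Then $q^Q$ is a function of $(q(D))_D$ and $x'$. The vector $r^Q$ is a function of the within-column proportions and of the third stage of $q$. Hence $Q$ separates.

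The blocks of $P\vee Q$ correspond to the sets $D$. When $N_D\ge1$,

$$\operatorname{Cov}_\theta(\ell,\ i+j\mid D)=N_D\,x(1-x)(y_1-y_0)\ne0$$

almost surely, so (2) fails. This completes the proof of Proposition 2. $\square$

## S6. From rigidity to factorization and identification

**Proof of Proposition 3.** Let $P$ separate $\theta$. A constant feature of $q^P$ is one of $\theta$. A Beta coin of $q^P$ is also one of $\theta$, after adjoining $r^P$ to the third stage. By Proposition 2, any two separating partitions $P$ and $Q$ are therefore compatible.

We first show that $P\wedge Q$ separates. Put $J=P\vee Q$, and let

$$g=q^J,\qquad u=\big(\theta(P(f)\mid J(f))\big)_f,\qquad v=\big(\theta(Q(f)\mid J(f))\big)_f,\qquad w=r^{P\wedge Q}.$$

By (2), separation of $P$ says that $(g,u)$ is independent of $(v,w)$. Separation of $Q$ says that $(g,v)$ is independent of $(u,w)$. Together these make all four objects mutually independent. Since $q^{P\wedge Q}$ is a function of $(g,u,v)$, the partition $P\wedge Q$ separates. With Proposition 1, this shows that the separating partitions form a lattice.

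Next, (2) gives

$$\theta(Q(f))=\frac{\theta((P\wedge Q)(f))\;\theta((P\vee Q)(f))}{\theta(P(f))}.$$

Suppose that a separating $R$ satisfies $P\wedge R=P\wedge Q$ and $P\vee R=P\vee Q$. Then $\theta(R(f))=\theta(Q(f))$ almost surely. The function $\mathbf 1_{R(f)}-\mathbf 1_{Q(f)}$ vanishes at $f$ and cannot give a constant feature, so it vanishes everywhere. Hence $R=Q$.

We use two classical results [23]. A lattice with this cancellation property is distributive. Every finite distributive lattice is isomorphic to the lattice of downward-closed subsets of a finite partially ordered set. Write the isomorphism as $I\mapsto P_I$, with larger sets giving finer partitions. Then

$$P_{I\cup I'}=P_I\wedge P_{I'},\qquad P_{I\cap I'}=P_I\vee P_{I'}.$$

For an index $a$, define $\xi_a(f)=\theta(P_{\le a}(f)\mid P_{<a}(f))$. Suppose that $I$ and $I\cup\{a\}$ are downward closed, with $a\notin I$. Compatibility of $P_I$ and $P_{\le a}$ gives

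$$\theta\big(P_{I\cup\{a\}}(f)\mid P_I(f)\big)=\xi_a(f).\tag{S8}$$

A chain is a factorization exactly when all its members separate. This is because $q^{P_i}$ carries the same information as the first $i$ stage tables, and $r^{P_i}$ carries the same information as the remaining ones.

Complete factorizations are thus the maximal chains of the lattice. Such chains add one index at a time in an order consistent with the partial order. By (S8), their stage tables are the $\xi_a$, which are consequently independent. Multiplying (S8) along a chain proves (4) and (b). $\square$

**Proof of Proposition 4.** Suppose that the indecomposable vector $q$ has a Beta coin. The partition $J$ in (3) separates $q$ and has a nonsingleton block, so it has only one block. The partition by $\ell$ then separates $q$ and has at least two blocks, so it consists of singletons. Thus $q$ is Beta-binomial.

By (i), (ii), and Proposition 2, every separating $Q$ is therefore compatible with the meaning partition $P$.

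The partition $P\vee Q$ separates $\theta$. Viewed as a partition of the meanings, it also separates $q$. It is therefore $P$ or $\{F\}$. In the first case, $Q$ refines $P$. In the second, (2) gives $\theta(B'\mid B)=\theta(B')$ for all $B\in P$ and $B'\in Q$, and (iii) forces $Q=\{F\}$.

If $Q$ strictly refines $P$, then $P$ induces a nontrivial separating partition of $q^Q$. A rival language with at least two meanings and an indecomposable opportunity law must therefore have $Q=P$. The pair $(q,r)$ is then the same function of $\theta$ in both languages.

If a meaning $B$ has one form, then $\theta(A\mid B)$ is zero or one. By positivity, equality across meanings forces $A=\varnothing$ or $A=F$. This gives (iii).

For genericity, consider the opportunity laws that are indecomposable, have no constant feature, and are not Beta-binomial. They form an open set among laws on the open simplex, for three reasons:

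- Separation by a given partition is a closed condition.
- A constant feature is a rank deficiency of the covariance matrix, which is also a closed condition.
- A weak limit of Beta laws within $(0,1)$ is a Beta law or a point mass.

For density, approximate any law by one whose support affinely spans the simplex and has a prime number of points. Such a law has no constant feature and is not Beta-binomial. A nontrivial separating partition would express its support as a product. Both factors would have at least two points, since otherwise there would be a constant feature. This contradicts primality. $\square$

## S7. Finite samples and unmarked contexts

**Proof of Proposition 5.** By Proposition 1, $Q$ separates exactly when $d_n(Q)=0$ for all $n$. The defect is nondecreasing in $n$, and there are finitely many partitions. This gives $\delta$.

Suppose that two laws of $X_{1:n}$ are at $\ell^1$ distance $e$. For fixed $j$, expression (5) is the $\ell^1$ distance between the arrays

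$$\Pr(x,B)\qquad\text{and}\qquad\Pr(x)\Pr(B\mid Q(x)).$$

The first array changes by at most $e$. In the second, changing $\Pr(x)$ contributes at most $e$. Changing the conditional probabilities contributes at most $2e$, by comparing the joint and marginal laws of the labels. Conditional laws on null events may be chosen arbitrarily. Thus every defect changes by at most $4e$.

The learner is correct whenever the empirical law is at distance less than $\varepsilon/4$ from the language's law. Hoeffding's inequality and a union bound over subsets of $F^n$ show that the sampling error is at least $e$ with probability at most $2^{|F|^n}\exp(-Ce^2/2)$. Taking $e=\varepsilon/4$ proves (7). Taking $e=\varepsilon/8$ proves the perturbed version.

For the last assertion, fix $n\ge2$ and start with a $\operatorname{Dirichlet}(1,1,1,1)$ law on a $2\times2$ table. Its first row sum and its two within-row proportions are independent. Replace the law of each by its $n$-point Gaussian quadrature, which lies in $(0,1)$ and matches moments through degree $2n-1$. The law of $n$ utterances is unchanged.

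With rows as meanings, the resulting language satisfies (i) and (ii). It satisfies (iii) because its two choice rates are independent and nonconstant. Its transpose has the same law of $n$ utterances and a different meaning partition. $\square$

**Unmarked contexts.** Suppose that $\theta$ is nonconstant and is redrawn independently at each step with probability $\gamma\in(0,1)$. Choose $f$ with $\operatorname{Var}\theta(f)>0$. The covariance of its occurrence indicators at lag $t\ge1$ is

$$(1-\gamma)^t\operatorname{Var}\theta(f),$$

so lags one and two determine $\gamma$.

Conditioning on the reset times shows that the probability of a string $x_1,\dots,x_n$ equals $(1-\gamma)^{n-1}\mathbb E\prod_i\theta(x_i)$ plus a polynomial in $\gamma$ and moments of lower order. Induction recovers every moment, and hence the usage law. Propositions 3 and 4 therefore apply to the unsegmented stream. $\square$
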